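# Self-Normalizing Ranking Estimators over Both Items and Positions

Claude

*Autonomous unpublished manuscript*

A ranking fills each position once, and it also uses each item once. Existing self-normalized estimators for off-policy ranking evaluation enforce at most the first of these facts. We determine what it costs to enforce both. For any estimator that does so, the worst-case root mean squared error grows by a factor of order at least $\min\{k,\gamma^{-1/2}\}$, where $k$ is the length of the ranking and $\gamma$ is a spectral gap of the logging policy. A parameter-free additive normalization attains this factor, with bias $\mathrm O(k/(\gamma n))$ on $n$ records. Repeating the usual division is suboptimal: even for constant $\gamma$, $t\le k^2$ alternating passes can multiply the error by $t^{1/2}$ and the bias by $t^{3/2}$, and both exponents are sharp.

## 1 INTRODUCTION

Off-policy evaluation of rankers often relies on the *item-position model* (IPM) [9], which gives one importance weight to each displayed item. London et al. [11] stabilize these weights by *self-normalization* [12]. Their SNIPM estimator rescales the weights at each position so that they average to one. It needs no tuning, its bias is $\mathrm O(k/n)$, and it makes no error when reward depends on the position alone.

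Rewards also depend strongly on the item. Since a ranking is a permutation, the weight attached to a given item has mean one as well, so there are $k$ further control variates that SNIPM leaves unused. Normalizing over items *instead of* positions is the same problem with the roles exchanged. We ask whether one can normalize over *both* and keep the guarantees of SNIPM.

The answer depends on how well the logging policy mixes items across positions. With good mixing, two-way normalization costs only a constant factor in the worst case. With poor mixing, it can require $k^2$ times as many records, however it is implemented. The implementation also matters: subtracting item and position terms from the weights attains the optimal rate, whereas dividing by them in turn does not. Our upper bounds are non-asymptotic, allow arbitrary dependence within a record, and require only that the weights have finite variance.

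## 2 PRELIMINARIES

We consider policies that order a fixed set of $k\ge2$ items, such as the rows of a home page. Let $\pi(a\mid x,j)$ be the probability that policy $\pi$ puts item $a$ at position $j$ in context $x$. A *logging policy*, $\pi_0$, produces i.i.d. records $(x_i,(a_{ij},r_{ij})_{j=1}^k)_{i=1}^n$. We wish to estimate $R(\pi)$, the expected total reward of a *target policy*, $\pi$. The IPM estimator is $\frac1n\sum_{i,j}w_{ij}r_{ij}$, where $w_{ij}\triangleq\pi(a_{ij}\mid x_i,j)/\pi_0(a_{ij}\mid x_i,j)$.

Throughout, we make the assumptions of [11]:

- the mean reward at a position depends only on the context and the item shown there;
- $\pi(a\mid x,j)>0$ implies $\pi_0(a\mid x,j)>0$;
- rewards lie in an interval of length $M$;
- $\sigma^2\triangleq\frac1k\sum_j\operatorname{Var}(w_{1j})$ is finite.

We write $\operatorname{Bias}(\hat R)\triangleq\mathbb E[\hat R]-R(\pi)$ and $\operatorname{RMSE}(\hat R)\triangleq\mathbb E[(\hat R-R(\pi))^2]^{1/2}$.

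The table $\mathbb E_x[\pi_0(a\mid x,j)]$ is doubly stochastic. Its *gap*, $\gamma\in[0,1]$, is one minus its second largest singular value. The gap is small when, for example, each item always stays near one position.

### 2.1 Normalization and Calibration

SNIPM divides $w_{ij}$ by $\frac1n\sum_{i'}w_{i'j}$, and its global variant, SNIPM-G, divides by the average of all weights [11]. Jeunen and Gupta [7] show that, for bounded weights, optimal additive baselines asymptotically dominate SNIPM at each position. None of these estimators uses the item totals.

Adjusting weights to match two sets of totals is classical in survey sampling. Alternating division is known as *raking* [3] or *Sinkhorn scaling* [6], and additive adjustment as *linear calibration* [4]. We borrow both constructions; our contribution is their analysis for importance-weighted rankings.

The closest finite-sample results concern unweighted samples with one table cell per record. Albertus and Berthet [1] obtain bounds that are exponential in the number of passes, $t$. Liu et al. [10] show that, once $n$ is large relative to the table, raking reduces the leading term of the mean squared error, with remainder $\tilde{\mathrm O}(t^6n^{-3/2})$. Landa [8] analyzes the scaling of random matrices whose entries are bounded away from zero and infinity. These results do not cover ranking logs, in which weights can be zero, heavy-tailed and dependent. We will see that raking can then *increase* the leading term by a factor of order $t$.

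## 3 TWO-WAY SELF-NORMALIZATION FOR THE IPM

Call an estimator *additively exact* if it returns $R(\pi)$ almost surely whenever $r_{ij}=\alpha(a_{ij})+\beta(j)$ for some real functions $\alpha,\beta$. Any estimator $\frac1n\sum_{i,j}\tilde w_{ij}r_{ij}$ whose weights average to one at every position and on every item is additively exact, since it then returns $\sum_a\alpha(a)+\sum_j\beta(j)$.

Our first estimator, *SNIPM-A*, obtains such weights by subtraction:

$$\hat R_{\mathrm A}\triangleq\frac1n\sum_{i=1}^n\sum_{j=1}^k\big(w_{ij}-\theta(a_{ij})-\theta(j)\big)\,r_{ij}.\tag{1}$$

Here, $\theta\in\mathbb R^{2k}$ has one entry per item and one per position, and solves the $2k$ linear normalization equations. A solution always exists, and the adjusted weights are unique, though possibly negative. Equivalently, SNIPM-A is the doubly-robust estimator [5] with an unweighted least-squares fit of item and position effects.

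Our second estimator, $\hat R_t$, continues what SNIPM starts. It makes $t$ passes, dividing the current weights by their position averages on odd passes and by their item averages on even passes. Thus, $\hat R_1$ is SNIPM. If a divisor is zero, we replace every $w_{ij}$ by $w_{ij}+\tau$ and let $\tau\downarrow0$; the limit exists because the resulting weights are bounded rational functions of $\tau$.

### 3.1 The Price of Two-Way Normalization

We begin with upper bounds for SNIPM-A. Appendix A contains the proofs of all results in this section.

**Proposition 1.** *For every $n$,*

$$\operatorname{RMSE}(\hat R_{\mathrm A})\le\frac{kM}{\sqrt n}\Big(\tfrac12\sqrt{1+\sigma^2}+\sigma k\Big).\tag{2}$$

*If $\gamma>0$ and $n\ge120\log(2k)/\gamma$, then also*

$$\operatorname{RMSE}(\hat R_{\mathrm A})\le\frac{kM}{\sqrt n}\Big(\tfrac12\sqrt{1+\sigma^2}+\sigma\sqrt{2/\gamma}\Big)\quad\text{and}\quad|\operatorname{Bias}(\hat R_{\mathrm A})|\le\frac{3kM\sigma}{\gamma n}.\tag{3}$$

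Subtracting $\alpha(a)+\beta(j)$ from the rewards does not change the error of SNIPM-A. One may therefore replace $M$ by the range that remains after removing any item and position effects. This is the benefit of two-way normalization. Its price is the factor $\min\{k,\sqrt{2/\gamma}\}$, which no method avoids, even one that is nonlinear in the rewards and knows both policies.

**Proposition 2.** *Let $k\ge5$ be odd, $n\ge1$ and $0\le\gamma_0\le1/25$, and let $\Lambda\triangleq\min\{k,\gamma_0^{-1/2}\}$. There is an instance with $M=2$, $\sigma^2\le2$ and $\gamma\ge\gamma_0$ on which every additively exact estimator satisfies*

$$\Pr\Big\{|\hat R-R(\pi)|\ge\frac k{13}\min\Big\{1,\frac{\Lambda}{\sqrt n}\Big\}\Big\}\ge\frac13.\tag{4}$$

Over this class of instances, the minimax RMSE of additively exact estimators is thus $\Theta(\Lambda k/\sqrt n)$ for $n\ge120\log(2k)/\gamma_0$. With no assumption on the gap, it is $\Theta(k^2/\sqrt n)$ for $n\ge k^2$. In comparison, SNIPM always achieves $\mathrm O(k/\sqrt n)$, as the next result shows.

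### 3.2 The Price of Alternating Division

**Proposition 3.** *For all $n,t\ge1$, with $G_t\triangleq\min\{t,\,7\sqrt t\log^{3/2}(2k)\}$,*

$$\operatorname{RMSE}(\hat R_t)\le\frac{kM}{\sqrt n}\Big(\tfrac12\sqrt{1+\sigma^2}+\sigma\min\{7\sqrt t,\,2k\}\Big),\tag{5}$$

$$|\operatorname{Bias}(\hat R_t)|\le t\,G_t\,\frac{kM(8\sigma^2+4\sigma)}n.\tag{6}$$

For $t=1$, Eq. 6 recovers the $\mathrm O(k/n)$ rate of [11]. The growth in $t$ cannot be improved, apart from the logarithm, even if the logging policy mixes well.

**Proposition 4.** *There is a universal constant $c_0>0$ such that, for every odd $k\ge5$ and every $t\ge1$, some instance with $M=2$, $\sigma^2\le5$ and $\gamma\ge3/8$ has*

$$\lim_{n\to\infty}\sqrt n\operatorname{RMSE}(\hat R_t)\ge c_0\,k\min\{\sqrt t,k\},$$

*and, if $t\le k^2$,*

$$\lim_{n\to\infty}n\operatorname{Bias}(\hat R_t)\ge c_0\,k\,t^{3/2}.$$

On this instance, $k^2$ passes incur error of order $k^2/\sqrt n$ and bias of order at least $k^4/n$, whereas SNIPM-A incurs $\mathrm O(k/\sqrt n)$ and $\mathrm O(k/n)$. The reason is that division can only adjust observations that already carry weight, so it may have to move a surplus along a long chain of items and positions. Subtraction can use every observation in the log.

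## 4 EXAMPLES

We illustrate the results with two calculations. The first shows the benefit of using item totals. Let $k\ge4$ be even, and let half of the items earn $+1$ and half $-1$. The context is a uniformly random ranking, which the target policy displays. The logging policy displays an independent uniform ranking, so $\gamma=1$. A weight equals $k$ where the two rankings agree, and zero elsewhere. Hence,

$$\operatorname{Var}\Big(\sum_jw_{1j}r_{1j}\Big)=k^2\Big(1-\frac1{k-1}\Big).$$

By symmetry, this sum has conditional mean zero given the weights. Consequently, SNIPM and SNIPM-G have the same asymptotic variance as IPM, and no position-wise baseline reduces it. SNIPM-A has no error.

The second calculation bounds the price for the logging policy used in [11], without truncation. It leaves each item at its base position with probability $\epsilon\ge1/k$, and otherwise moves it to a uniformly random other position. In every context, its table is a mixture that gives the uniform table weight at least $1-\epsilon$, so $\gamma\ge1-\epsilon$. At their setting $\epsilon=0.91$, the factor $\sqrt{2/\gamma}$ is below 5 for every $k$ and every target policy.

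## 5 CONCLUSIONS AND FUTURE WORK

Ranking weights can be normalized over both items and positions, at a worst-case price set by the gap of the logging policy. The additive correction pays this price and no more, while repeated division can pay a further factor of $k$. Our lower bounds use rare, large weights, and we do not know the sharp rates for uniformly bounded weights. Truncated rankings and context-dependent item sets, for which the item totals are no longer one, also remain to be studied.

## A DEFERRED PROOFS

An *observation* is a pair $(i,j)$. A *line*, $\ell$, is an item or a position, so each observation lies on two lines. For weights $Q$ on the observations, let $Q(\ell)$ be the total on line $\ell$, and let $\langle Q,f\rangle\triangleq\sum_{i,j}Q(i,j)f(a_{ij},j,r_{ij})$.

Let $Q_0(i,j)\triangleq w_{ij}/n$ and $U(i,j)\triangleq1/n$. Define their mean measures by $\langle P,f\rangle\triangleq\mathbb E\langle Q_0,f\rangle$ and $\langle U^*,f\rangle\triangleq\mathbb E\langle U,f\rangle$. Our assumptions give $\langle P,r\rangle=R(\pi)$ and $P(\ell)=U(\ell)=1$.

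The *imbalance*, $d\triangleq(Q_0(\ell)-1)_\ell$, is an average of i.i.d. mean-zero vectors $\xi_1,\dots,\xi_n$. Let $\chi_1$ and $\chi_2$ be the Euclidean norms of its position and item parts. The two parts of each $\xi_i$ contain the same numbers, possibly reordered, so

$$\mathbb E\|\xi_i\|_2^2=2k\sigma^2,\qquad\mathbb E\chi_1^2=\mathbb E\chi_2^2=k\sigma^2/n.\tag{7}$$

Both of our estimators use total weight $k$, so we may shift the rewards to have $|r|\le M/2$. Cauchy-Schwarz then gives

$$\mathbb E\langle Q_0-P,r\rangle^2\le\frac{k^2M^2(1+\sigma^2)}{4n}.\tag{8}$$

Finally, for $\theta\in\mathbb R^{2k}$, write $\varphi_\theta(a,j)\triangleq\theta(a)+\theta(j)$.

**Lemma 1.** *If every nonzero entry of $Q$ has the sign of $\varphi_\theta$ at that observation, then $\|Q\|_1\le k\sum_\ell|Q(\ell)|$.*

*Proof.* Regard each entry as a flow from its item to its position, reversed if the entry is negative. Give item $a$ the potential $\theta(a)$, and position $j$ the potential $-\theta(j)$. Flow runs strictly downhill, so it is acyclic. It therefore decomposes into paths of at most $2k-1$ edges, with total value $\frac12\sum_\ell|Q(\ell)|$. □

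### A.1 Proof of Proposition 1

Let $A_i$ be the permutation matrix of record $i$, and let

$$\Gamma_i\triangleq\begin{pmatrix}I&A_i\\A_i^\top&I\end{pmatrix},\qquad\Gamma\triangleq\frac1n\sum_i\Gamma_i.$$

Then $\theta^\top\Gamma\theta=\langle U,\varphi_\theta^2\rangle$, and the normalization equations read $\Gamma\theta=d$. If $\Gamma\theta'=0$, then $\varphi_{\theta'}$ vanishes on all observations, so $d^\top\theta'=\langle Q_0-U,\varphi_{\theta'}\rangle=0$. Thus, $\theta\triangleq\Gamma^+d$ is a solution, and all solutions give the same weights. With $C\triangleq\langle U,\varphi_\theta r\rangle$,

$$\hat R_{\mathrm A}-R(\pi)=\langle Q_0-P,r\rangle-C.$$

The weights $U\varphi_\theta$ have line totals $d$, so Lemma 1 yields

$$|C|\le\tfrac M2\,k\sqrt{2k}\,\|d\|_2.\tag{9}$$

Together with Eqs. 7 and 8, this proves Eq. 2.

Next, let $V$ be the orthogonal complement of $(\mathbf 1,-\mathbf 1)$. It contains $d$ and is invariant under each $\Gamma_i$. On $V$, we have $0\preceq\Gamma_i\preceq2I$ and $\lambda_{\min}(\mathbb E\Gamma_i)=\gamma$. Let $\mathcal B$ be the event that $\lambda_{\min}(\Gamma)<\gamma/2$ on $V$. For each $i$, since $n\ge51$, $\mathcal B$ implies

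$$\lambda_{\min}\Big(\sum_{i'\ne i}\Gamma_{i'}\Big)\le0.51(n-1)\gamma,$$

an event that is independent of record $i$. Denote its probability by $p$.

The matrix Chernoff bound [13] states that if $Y$ is a sum of independent $N\times N$ matrices between $0$ and $2I$, and $\mu=\lambda_{\min}(\mathbb EY)$, then $\Pr\{\lambda_{\min}(Y)\le\tau\mu\}\le Ne^{-(1-\tau)^2\mu/4}$ for $\tau\in[0,1]$. Using $n\gamma\ge120\log(2k)$, we obtain

$$\Pr(\mathcal B)\le p\le2ke^{-n\gamma/20}\le\frac1{k^2\gamma n}.$$

Convexity of the norm and the independence just noted give

$$\mathbb E[\|d\|_2^2\mathbb 1_{\mathcal B}]\le2k\sigma^2p,\qquad\mathbb E[\|d\|_2\mathbb 1_{\mathcal B}]\le\sqrt{2k}\,\sigma p.\tag{10}$$

Outside $\mathcal B$, Cauchy-Schwarz gives $C^2\le\frac{kM^2}4d^\top\Gamma^+d\le\frac{kM^2}{2\gamma}\|d\|_2^2$. On $\mathcal B$, we use Eqs. 9 and 10. Therefore,

$$\mathbb EC^2\le\frac{k^2M^2\sigma^2}{\gamma n}+k^4M^2\sigma^2p\le\frac{2k^2M^2\sigma^2}{\gamma n},$$

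which proves the first part of Eq. 3.

For the bias, let $\theta^*\in V$ minimize $\langle U^*,(r-\varphi_{\theta^*})^2\rangle$. Both the fit and the residual have squared $U^*$-norm at most $kM^2/4$. In particular, $\|\theta^*\|_2^2\le kM^2/(4\gamma)$. Let $e$ be the vector of line totals of $U\cdot(r-\varphi_{\theta^*})$. It has mean zero by the normal equations, so $\mathbb E\|e\|_2^2\le kM^2/(2n)$.

Now, $C=d^\top\theta^*+\theta^\top e$, and the first term has mean zero. Outside $\mathcal B$, we have $\|\theta\|_2\le2\|d\|_2/\gamma$. On $\mathcal B$, we use $|\theta^\top e|\le|C|+|d^\top\theta^*|$. By Eqs. 9 and 10 and Cauchy-Schwarz,

$$|\operatorname{Bias}(\hat R_{\mathrm A})|\le\mathbb E|\theta^\top e|\le\frac{2kM\sigma}{\gamma n}+k^2M\sigma p+\frac{kM\sigma\sqrt p}{\sqrt{2\gamma n}}\le\frac{(2k+2)M\sigma}{\gamma n}.$$

Since $k\ge2$, the proof is complete. □

### A.2 Proof of Proposition 3

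We assume that all weights are positive. Our pathwise bounds are continuous in $Q_0$, so they extend to the limit $\tau\downarrow0$.

Let $\mathcal L_s$ be the set of lines normalized on pass $s$, and extend $\chi_s$ to all $s$ by parity. With $\rho_s(\ell)\triangleq Q_{s-1}(\ell)$ for $\ell\in\mathcal L_s$, we have $Q_s=Q_{s-1}/\rho_s$ and $\hat R_t=\langle Q_t,r\rangle$. Let $D\triangleq\chi_1+\chi_2$, so that $\mathbb ED^2\le4k\sigma^2/n$.

The main step is to linearize all passes at once, in a way that leaves a nonnegative remainder. Define

$$z_s\triangleq\begin{cases}1-\rho_s&\text{if }\rho_s\le1,\\-\log\rho_s&\text{if }\rho_s>1,\end{cases}\qquad\Delta_s\triangleq Q_s-Q_0\,(1+z_1+\dots+z_s).$$

**Lemma 2.** *For every $s\ge1$,*

$$\|z_s\|_2\le2D,\qquad\Delta_s\ge\big(\sqrt{Q_s}-\sqrt{Q_0}\big)^2,\qquad\|\Delta_s\|_1\le2D\sum_{l\le s}\chi_l\le(s+1)D^2.$$

*Proof.* Let $H_s\triangleq\|\sqrt{\rho_s}-1\|_2=\|\sqrt{Q_s}-\sqrt{Q_{s-1}}\|_2$, and note that $H_1\le\chi_1$. Passing to line totals does not increase Hellinger distance. Comparing the $\mathcal L_{s+1}$-totals of $Q_s$ and $Q_{s-1}$ therefore gives $H_2\le H_1+\chi_2$, and $H_{s+1}\le H_s$ for $s\ge2$. Since $|z_s|\le2|\sqrt{\rho_s}-1|$, the first claim follows.

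Next, $1-\rho_l\le z_l\le-\log\rho_l$. With $\phi\triangleq-\sum_{l\le s}\log\rho_l$, we have $Q_s=Q_0e^\phi$, and so

$$\Delta_s\ge Q_0(e^\phi-1-\phi)\ge Q_0(e^{\phi/2}-1)^2.$$

This is the second claim. Because $\Delta_s\ge0$, its norm is its total:

$$\|\Delta_s\|_1=\Big(k-\langle Q_0,1\rangle-\sum_{l\le s}\sum_{\ell\in\mathcal L_l}z_l(\ell)\Big)-\sum_{l\le s}\sum_{\ell\in\mathcal L_l}d(\ell)z_l(\ell).$$

We have $-\sum_\ell z_l(\ell)\le\langle Q_{l-1},1\rangle-k$, and the right side is zero for $l\ge2$. The term in parentheses is thus nonpositive. Cauchy-Schwarz bounds the other term. □

*Proof of Eq. 5.* Entrywise, $(Q_t-Q_0)_+\le2\sqrt{Q_t}\,|\sqrt{Q_t}-\sqrt{Q_0}|$. Hence, by Lemma 2,

$$\|Q_t-Q_0\|_1=2\|(Q_t-Q_0)_+\|_1+\langle Q_0,1\rangle-k\le\sqrt k\,D\,(4\sqrt{t+1}+1)\le7\sqrt{kt}\,D.$$

Moreover, $\sum_\ell|Q_s(\ell)-1|$ never increases, since the mass changed by a pass equals the imbalance that it removes from $\mathcal L_s$. As $Q_t-Q_0$ has the sign of the additive function $-\sum_{s\le t}\log\rho_s$, Lemma 1 gives $\|Q_t-Q_0\|_1\le2k\|d\|_1\le2k\sqrt k\,D$. Combining both bounds with $|r|\le M/2$ and Eq. 8 proves Eq. 5. □

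For the bias, let $\Pi_s$ be conditional expectation under $P/k$, given the line in $\mathcal L_s$. Working backward from $g_t\triangleq r$, define $h_s\triangleq\Pi_sg_s$ and $g_{s-1}\triangleq g_s-h_s$. Since $\langle Q_s-P,h_s\rangle=0$, we obtain the decomposition of Liu et al. [10],

$$\langle Q_t-P,r\rangle=\langle Q_0-P,g_0\rangle+\sum_{s=1}^t\langle Q_s-Q_{s-1},g_{s-1}\rangle.\tag{11}$$

The next lemma controls the functions $h_s$. Its use of entropy increments follows a technique from the study of random walks [2].

**Lemma 3.** $M/2+\sum_{s\le t}\|h_s\|_\infty\le MG_t$. *In particular, $\|g_s\|_\infty\le MG_t$ for all $s$.*

*Proof.* Norms and expectations in this proof are under $P/k$. Clearly $\|h_t\|_\infty\le M/2$. For $s\le t-2$, we have $\Pi_sg_{s+1}=0$, so $h_s=-\Pi_sh_{s+1}$. Thus, for all $s<t$,

$$h_s=\pm\Pi_s\cdots\Pi_{t-1}(I-\Pi_t)r.$$

Fix $s<t$ and $\ell\in\mathcal L_s$. Let $f\triangleq k\mathbb 1_\ell$, $f_0\triangleq1+f$ and $f_i\triangleq\Pi_{s+i}f_{i-1}$. Each $f_i$ has mean 2 and takes values in $[1,1+k]$. With $i\triangleq t-s-1$, taking adjoints gives

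$$|h_s(\ell)|\le\tfrac M2\|f_i-f_{i+1}\|_1\le M.\tag{12}$$

The sequence $J_i\triangleq\mathbb E[f_i\log f_i]$ is nonincreasing, with $J_i-J_{i+1}=\mathbb E[f_i\log(f_i/f_{i+1})]$. By Pinsker's inequality and convexity,

$$\|f_i-f_{i+1}\|_1^2\le4(J_i-J_{i+2})\le4\,\mathbb E[(f_i-f_{i+2})\log f_i]\le2\log(1+k)\,\|f_i-f_{i+2}\|_1.\tag{13}$$

On functions of $\mathcal L_s$, the operator $K\triangleq\Pi_s\Pi_{s+1}$ is a symmetric Markov kernel with spectrum in $[0,1]$. With $\nu\triangleq\lfloor i/2\rfloor$, we have $\|f_i-f_{i+2}\|_1\le\|(I-K)K^\nu f\|_1$. Let $\zeta$ be the sign of $(I-K)K^\nu f$, and consider the polynomial

$$\psi(y)\triangleq\mathbb E\big[\zeta\,((1-y)I+yK)^{\nu+1}f\big].$$

For $y\in[0,1]$ the operator is Markov, so $|\psi(y)|\le1$. For complex $y$ with $|y-1|\le1$ it is an $L^2$ contraction, so $|\psi(y)|\le\sqrt k$. By Cauchy's estimate, the Taylor coefficients of $\psi$ at 1 have modulus at most $\sqrt k$. The Taylor polynomial of degree $q\triangleq\lceil\log_2\sqrt k\rceil\le\log(2k)$ is therefore bounded by 2 on $[\frac12,1]$.

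Markov's polynomial inequality states that, on an interval of length $\frac12$, the derivative of a degree-$q$ polynomial is at most $4q^2$ times its maximum modulus. Hence,

$$(\nu+1)\|(I-K)K^\nu f\|_1=|\psi'(1)|\le8q^2.$$

Since $\nu+1\ge(t-s)/2$, Eqs. 12 and 13 yield

$$\|h_s\|_\infty\le M\min\Big\{1,\sqrt{8\log^3(2k)/(t-s)}\Big\}.$$

Summing over $s$ completes the proof. □

*Proof of Eq. 6.* The first term of Eq. 11 has mean zero. Substituting $Q_s-Q_{s-1}=Q_0z_s+\Delta_s-\Delta_{s-1}$, with $\Delta_0=0$, and summing by parts, the second term equals

$$\sum_{s=1}^t\langle Q_0,z_sg_{s-1}\rangle+\langle\Delta_t,r\rangle-\sum_{s=1}^t\langle\Delta_s,h_s\rangle.$$

Let $N_s^2\triangleq\sum_{\ell\in\mathcal L_s}\langle Q_0,\mathbb 1_\ell\,g_{s-1}\rangle^2$. By Lemmas 2 and 3, the displayed quantity has magnitude at most $2D\sum_s(N_s+MG_t\chi_s)$. Each $\langle Q_0,\mathbb 1_\ell\,g_{s-1}\rangle$ is an i.i.d. average with mean zero, because $\Pi_sg_{s-1}=0$. Thus, $\mathbb EN_s^2\le M^2G_t^2k(1+\sigma^2)/n$. By Cauchy-Schwarz and Eq. 7,

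$$|\operatorname{Bias}(\hat R_t)|\le\frac{4tG_tkM\sigma\,(\sqrt{1+\sigma^2}+\sigma)}n.$$

Using $\sqrt{1+\sigma^2}\le1+\sigma$ gives Eq. 6. □

### A.3 A Family of Hard Instances

Both lower bounds use the following construction, which has a single context. Fix an odd $k\ge5$ and an integer $1\le m\le k/4$. Let $\eta\triangleq m/k$ and $0<\delta\le\eta/2$.

Label the items by the even residues modulo $2k$, and the positions by the odd residues. For odd $y$, the *shift* by $y$ puts item $a$ at position $a+y$. The $2m$ shifts with $|y|<2m$ are *short*, and the shift by $k$ is *long*. We use the same words for the item-position cells that they occupy.

**Logging policy.** The logging policy shows the long shift with probability $\delta^2$, and otherwise a uniformly random short shift. Let $B$ be the average of the short permutation matrices. Let $c(y)\triangleq\cos(\pi y/k)$, and let $\lambda$ be the average of $c(y)$ over short shifts. The average of $y^2$ is $(4m^2-1)/3$, and $4x^2/\pi^2\le1-\cos x\le x^2/2$ for $|x|\le\pi/2$. Therefore,

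$$4\eta^2\le1-\lambda\le7\eta^2<\tfrac12.\tag{14}$$

The matrix $B$ is circulant. Its nontrivial singular values are the moduli of $\sin(2mx)/(2m\sin x)$ at multiples $x$ of $\pi/k$ in $(0,\pi/2)$. For $x\le\pi/(2m)$, this ratio is nonnegative, and it decreases because it is the average of $\cos(yx)$ over short shifts. For larger $x$, its modulus is at most $1/2$. The second singular value of $B$ is thus $\lambda$, and $\gamma\ge(1-\delta^2)(1-\lambda)\ge3\eta^2$.

**Target policy.** Let $u(a,j)\triangleq c(a)$ and $v(a,j)\triangleq-c(j)$. On long cells, $u=v=c(a)$. On short cells, $|u+v|\le2\pi\eta$. Under $B$,

$$\mathbb E[u\mid j]=-\lambda v,\qquad\mathbb E[v\mid a]=-\lambda u.\tag{15}$$

Over either items or positions, the sums of $c$, $c^2$ and $c^3$ are $0$, $k/2$ and $0$.

Let $L$ equal $1+c(a)$ on long cells and zero elsewhere. Its item and position totals are $1+u$ and $1+v$. Define, entrywise,

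$$P\triangleq B\cdot\Big(1-\delta-\delta\,\frac{u+v}{1-\lambda}\Big)+\delta L.$$

By Eq. 15, all line totals of $P$ are one. By Eq. 14, the factor in parentheses is at least $7/8-\pi/4>0$. Birkhoff's theorem thus provides a target policy with marginals $P$. Since $\langle B,(u+v)^2\rangle=k(1-\lambda)$,

$$1+\sigma^2=\frac{(1-\delta)^2+\delta^2/(1-\lambda)}{1-\delta^2}+\frac32\le3.$$

**Rewards.** With $\kappa\triangleq1/(2\pi\eta)$, let $r\triangleq\kappa(u+v)$ on short cells and $r\triangleq0$ elsewhere. Then $|r|\le1$, every short shift has total reward zero, and $R(\pi)=-\delta\kappa k$.

### A.4 Proof of Proposition 2

Take $m\triangleq\max\{1,\lceil k\sqrt{\gamma_0/3}\rceil\}$ and $\delta\triangleq\min\{n^{-1/2},\eta/2\}$. Then $m\le k/4$, $\gamma\ge3\eta^2\ge\gamma_0$ and $\eta\le2/\Lambda$.

With probability $(1-\delta^2)^n\ge(1-\delta^2)^{1/\delta^2}\ge1/3$, the long shift is never logged. The log is then the same as under the additive rewards $\kappa(u+v)$, for which every policy has value zero. An additively exact estimator must therefore return zero, and its error is

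$$\delta\kappa k=\min\Big\{\frac k{2\pi\eta\sqrt n},\frac k{4\pi}\Big\}\ge\frac k{13}\min\Big\{\frac\Lambda{\sqrt n},1\Big\}.\qquad\square$$

### A.5 Proof of Proposition 4

Take $m\triangleq\max\{1,\lfloor k/(4\sqrt t)\rfloor\}$, so that

$$\frac1{8\sqrt t}\le\eta\le\frac1{\min\{\sqrt t,k\}}.\tag{16}$$

Modify the logging policy so that, with probability $1/2$, it instead shows a uniformly random shift other than the long one. This at most doubles $1+\sigma^2$, so $\sigma^2\le5$. The added component has second singular value $1/(k-1)$, so $\gamma\ge3/8$.

**Reduction to two derivatives.** Write $\hat R_t=F(Q_0)$, regarding $Q_0$ as a $k\times k$ table. It is an average of i.i.d. copies of a finitely supported random table $X$ with mean $P$. The estimator is bounded, and $F$ is smooth near every doubly stochastic table. By Taylor expansion, as $n\to\infty$,

$$n\operatorname{RMSE}(\hat R_t)^2\to\mathbb E\big(F'(P)[X-P]\big)^2,\qquad n\operatorname{Bias}(\hat R_t)\to\tfrac12\,\mathbb E\,F''(P)[X-P,X-P].$$

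Now let $\delta\to0$, so that $P\to B$. With probability $\delta^2/2$, we have $X=2L/\delta$. Every other value of $X$ converges to a multiple, $X^\circ$, of a short permutation matrix, possibly zero. For these values, $F(B+\varepsilon(X^\circ-B))=0$ for small $\varepsilon$, since the table has equal line totals and every short shift has total reward zero.

Consequently, if $F(B+\varepsilon L)=c_1\varepsilon+c_2\varepsilon^2+\mathrm O(\varepsilon^3)$, then the two limits above tend to $2c_1^2$ and $2c_2$. It suffices to bound $|c_1|$ and $c_2$ from below, and then fix a small enough $\delta$.

**Computing the derivatives.** We apply Eq. 11 with $B$ in place of $P$, and $Q_0=B+\varepsilon L$. Dots denote derivatives at $\varepsilon=0$. We have $Q_s-Q_{s-1}=Q_{s-1}(1/\rho_s-1)$, and $Bg_{s-1}$ has zero totals on $\mathcal L_s$. Therefore,

$$c_1=\langle L,g_0\rangle,\qquad c_2=-\sum_{s=1}^t\Big\langle L-B\sum_{l<s}\dot\rho_l,\;\dot\rho_s\,g_{s-1}\Big\rangle.$$

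Let $u_s\triangleq v$ for odd $s$, and $u_s\triangleq u$ for even $s$. Induction with Eq. 15 gives

$$\dot\rho_1=1+u_1,\qquad\dot\rho_s=(1+\lambda)\lambda^{s-2}u_s\quad(s\ge2),$$

$$g_{s-1}=r-\kappa(u+v)+\kappa\lambda^{t-s}(u_{s-1}+\lambda u_s).$$

The terms of $c_2$ that involve $B$ vanish. Indeed, the constant in $\dot\rho_1$ contributes $\langle B,\dot\rho_sg_{s-1}\rangle=0$. What remains is a homogeneous cubic in $u$ and $v$. Along each short shift, this has only the frequencies $\pm1$ and $\pm3$, so it sums to zero because $k\ge5$.

On long cells, $g_{s-1}=-\kappa\omega_sc(a)$, where $\omega_s\triangleq2-\lambda^{t-s}(1+\lambda)\ge1-\lambda^{t-s+1}$. Hence,

$$c_1=-\frac{\kappa k\omega_1}2,\qquad c_2=\kappa k\Big(\omega_1+\frac{1+\lambda}2\sum_{s=2}^t\lambda^{s-2}\omega_s\Big)\ge\frac{\kappa k\lambda^t}2\sum_{s=1}^t\omega_s.$$

By Eqs. 14 and 16, $(1-\lambda)t\ge1/16$, so $\omega_s\ge1-e^{-1/32}$ for $s\le\lceil t/2\rceil$. Also, $\kappa\ge\min\{\sqrt t,k\}/(2\pi)$. Thus, $|c_1|$ is at least a universal constant times $k\min\{\sqrt t,k\}$. If $t\le k^2$, then $(1-\lambda)t\le7$, and $\lambda>1/2$ gives $\lambda^t\ge e^{-14}$. In that case, $c_2$ is at least a universal constant times $kt^{3/2}$. □
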